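# Regret bounds for learning to rank: Can an efficient learner ignore the length of document lists?

Claude

*Autonomous unpublished manuscript*

**Abstract.** For surrogate losses such as that of ListNet, the generalization error of a linear ranking function is known to be essentially independent of the number $m$ of documents per query. We ask whether this carries over to the ranking measure that the surrogate replaces. Suppose that expected relevance is a monotone Lipschitz function of a linear score of norm at most $W$, and that the goal is regret $\epsilon$ in DCG@$k$ or Precision@$k$. With unlimited computation, $\tilde\Theta(W^2/\epsilon^4)$ training queries are necessary and sufficient. The best convex surrogate needs $\Theta((m/k)^2W^2/\epsilon^4)$, and the factor $(m/k)^2$ is present even with a single feature. If learning parity with noise is subexponentially hard, no polynomial-time learner improves the exponent 2.

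## 1 Introduction

A ranking function is trained on queries, each of which comes with $m$ labeled documents. It is usually judged on the first $k\ll m$ positions of its output. Measures such as DCG@$k$ are discontinuous in the scores, so training minimizes a surrogate loss, most often a convex one. A guarantee for the measure then has two steps. A generalization bound controls the expected surrogate loss, and a calibration inequality converts it into a bound on the measure.

Tewari and Chaudhuri (2015) showed that the first step need not suffer from long lists. By measuring the Lipschitz constant of the surrogate in the $\ell_\infty$ norm, they removed a factor $\sqrt m$ from the bound of Chapelle and Wu (2010). Their constant has since been used to compare losses (Bruch, 2019). For the second step, there are calibration inequalities for particular surrogates (Cossock and Zhang, 2008; Ravikumar et al., 2011).

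Rescaling a loss moves factors from one step to the other, as Osokin et al. (2017) stress for structured prediction. Neither step alone, therefore, says how many queries are needed. We ask about the final outcome: *can some convex surrogate, or any efficient method, learn to rank the top $k$ documents from a number of queries that is essentially independent of $m$?* We consider a favorable model in which a linear scoring function is Bayes optimal.

**Table 1.** Training queries required for regret $\epsilon$, when $m\ge8k$ and $\epsilon$ is below an absolute constant. In the last row, $W/\epsilon\ge(m/k)^{\Omega(1)}$ and all parameters are polynomial in $m/k$.

| Learner | Number of queries | Lower bound | Theorems |
|---|---|---|---|
| Unrestricted | $\tilde\Theta(W^2/\epsilon^4)$ | unconditional | 5 |
| Best convex surrogate | $\Theta((m/k)^2\,W^2/\epsilon^4)$ | unconditional | 6, 7 |
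| Polynomial time | $(m/k)^{2-o(1)}\,W^2/\epsilon^4$ | assumes hardness of noisy parities | 6, 10 |

Our first contribution (Theorem 5) shows that list length costs at most logarithmic factors statistically. Our second (Theorems 6 and 7) determines the sample complexity of the best convex surrogate up to a constant. One distribution defeats all convex surrogates at once, whatever their Lipschitz constants. Our third (Theorem 10) extends the quadratic lower bound, under a cryptographic assumption, to every polynomial-time learner, including those with nonlinear outputs. Finally, we show that the cost of convexity falls to $m/k$ when the labels within a list are conditionally independent (Theorem 12).

Earlier negative results for convex losses show that their minimizers can disagree with the target even with unlimited data (Long and Servedio, 2010; Duchi et al., 2013; Rudin and Wang, 2018). In our model a consistent convex surrogate exists, and the issue is sample size.

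The closest computational result that we know is due to Diakonikolas et al. (2023). For margin halfspaces with random classification noise, they give statistical query evidence that efficient learners need about $1/\epsilon^2$ examples where $1/\epsilon$ suffice statistically. Packing such examples into lists, with $\epsilon=1/m$, suggests a gap of order $m$. By Theorem 12, independently labeled examples cannot give more. The quadratic gap comes from the joint labeling of a list.

Proofs not given in the main text are in the appendix.

## 2 Preliminaries

An example is a pair $(X,y)$. The rows $X_j$ of $X\in\mathbb R^{m\times d}$ are document features with $\|X_j\|_2\le1$, and $y\in[0,1]^m$ holds the gains of the documents. The training set consists of $n$ iid examples $(X^{(i)},y^{(i)})$. As in Tewari and Chaudhuri (2015), the entries of $y$ may depend on one another arbitrarily. Let $\mathcal W=\{w:\|w\|_2\le W\}$ with $W\ge1$.

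If a ranking $\pi$ puts document $\pi(j)$ in position $j$, its value is
$$\mathrm{DCG}(\pi,y)=\sum_{j=1}^kD_j\,y_{\pi(j)},\qquad \sum_{j=1}^kD_j=1 .$$
We take either $D_j\propto1/\log_2(1+j)$, which gives DCG@$k$ rescaled to $[0,1]$, or $D_j=1/k$, which gives Precision@$k$. In both cases $\|D\|_2^2=O(1/k)$. Write $\mu=\mu(X)=\mathbb E[y\mid X]$. The *regret* of a possibly randomized map $h$ from lists to rankings is
$$\mathrm{Reg}(h)=\mathbb E\Big[\max_\pi\mathrm{DCG}(\pi,\mu)-\mathrm{DCG}(h(X),\mu)\Big].$$
A vector $w$ is identified with the map that sorts $Xw$ in decreasing order, breaking ties by index.

A *link* is a nondecreasing 1-Lipschitz function $\psi:\mathbb R\to[0,1]$, applied to vectors entrywise. The model $\mathcal P(\psi,W)$ consists of all distributions, in any dimension, for which
$$\mu(X)=\psi(Xw^\star)\quad\text{for some }w^\star\in\mathcal W .$$
The learner knows $\psi$ and $W$. Our upper bounds hold for every link. Our lower bounds use binary labels and the links
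$$\psi_a(s)=\tfrac12+\min\{a,(s-a)_+\},\qquad 0<a\le\tfrac18 .$$
Under $\psi_a$, a document with score at most $a$ has mean label $1/2$. A document with score $2a$ has mean label $1/2+a$, and we call it *good*. Sample complexities are worst case over links and distributions.

A *convex surrogate* is a real-valued function $\phi(s,y)$ that is convex in $s\in\mathbb R^m$ and fixed before the sample is seen. Let $L_\phi(w)=\mathbb E\,\phi(Xw,y)$, let $\hat L_\phi$ be its empirical version, and let $G_\phi$ be the Lipschitz constant of $\phi(\cdot,y)$ with respect to $\|\cdot\|_\infty$.

A *$\phi$-minimizer* is a vector $\hat w$ that minimizes $\hat L_\phi(w)+\lambda\|w\|_p^p$ subject to $\|w\|_p\le W'$, and has least Euclidean norm among the minimizers. Here $p\in\{1,2\}$, $\lambda\ge0$ and $W'\le\infty$ may all be tuned on the data. Our lower bound uses only the following immediate property:

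> **(P)** If $\hat w_b\ne0$, then replacing $\hat w_b$ by $0$ strictly increases $\hat L_\phi$.

The letters $c,C$ denote positive absolute constants, and $\Lambda=\ln(3mn)$. The notation $\tilde O,\tilde\Theta$ hides powers of $\Lambda$.

## 3 Consequences for Specific Losses

Before the general results, we look at the three losses analyzed by Tewari and Chaudhuri (2015). In this section $k=1$.

### 3.1 ListNet and RankSVM

With $P(s)$ denoting the softmax of $s$, the ListNet loss (Cao et al., 2007) is $-\sum_jP_j(y)\ln P_j(s)$. The RankSVM loss (Joachims, 2002) is $\sum_{y_j>y_l}(1+s_l-s_j)_+$. Their Lipschitz constants are at most $2$ and of order $m^2$, respectively. This difference does not protect ListNet from long lists.

**Proposition 1.** *For every $m\ge8$ there is a distribution in $\mathcal P(\psi_{1/8},1)$ with $d=1$ on which the following hold for both losses.*

1. *Every minimizer of $L_\phi$ over $\mathcal W$ has zero regret.*
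2. *Choosing between $w=1$ and $w=-1$ by empirical DCG@1 gives expected regret at most $e^{-cn}$.*
3. *Every $\phi$-minimizer has expected regret at least $c$ when $n\le cm^2$.*

### 3.2 Smoothed DCG@1

The non-convex objective of Chapelle and Wu (2010) is $\langle P(s/\sigma),y\rangle$, where $\sigma>0$ is a smoothing parameter.

**Proposition 2.** *Let $\hat w$ maximize the empirical smoothed DCG@1 over $\mathcal W$, and let $h$ draw its top document from $P(X\hat w/\sigma)$. For a suitable $\sigma$, every distribution in $\mathcal P(\psi,W)$ satisfies $\mathbb E\,\mathrm{Reg}(h)=\tilde O((W^2/n)^{1/4})$.*

So this loss does give an essentially length-free guarantee for the ranking measure. Under the assumption of Section 6, no polynomial-time procedure can match that guarantee.

## 4 Does the List Length Matter Statistically?

Define the norm $\|e\|_D=\max_\pi\sum_jD_j|e_{\pi(j)}|$. It is at most $\|e\|_\infty$ and at most $\|D\|_2\|e\|_2$. Let $\mathcal E(w)=\mathbb E\|\psi(Xw)-\mu\|_D$, and let $\hat{\mathcal E}(w)$ be the corresponding average over the training lists. The first lemma is a regression bound of the kind introduced by Cossock and Zhang (2008).

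**Lemma 3.** *For every $w$, $\mathrm{Reg}(w)\le2\mathcal E(w)$.*

*Proof.* A ranking $\pi$ that sorts $Xw$ also sorts $f=\psi(Xw)$. So, for any $\pi'$,
$$\mathrm{DCG}(\pi',\mu)-\mathrm{DCG}(\pi,\mu)\le\mathrm{DCG}(\pi',\mu-f)+\mathrm{DCG}(\pi,f-\mu)\le2\|f-\mu\|_D.\qquad\square$$

The next lemma is known. Part (a) goes back to Zhang (2002), and part (b) is Corollary 8 of Tewari and Chaudhuri (2015) combined with symmetrization.

**Lemma 4.** *(a) Given the training lists and $\alpha>0$, there is $\mathcal V\subseteq\mathcal W$ with $\ln|\mathcal V|\le W^2\Lambda/\alpha^2$ such that every $w\in\mathcal W$ has some $v\in\mathcal V$ with $\max_i\|X^{(i)}(w-v)\|_\infty\le\alpha$.*

*(b) If a loss $\ell$ takes values in $[0,1]$ and is $G$-Lipschitz with respect to $\|\cdot\|_\infty$, where $G\ge1$, then*
$$\mathbb E\sup_{w\in\mathcal W}\big(L_\ell(w)-\hat L_\ell(w)\big)\le G\Delta_n,\qquad \Delta_n:=CW\Lambda^{3/2}/\sqrt n .$$

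Apply (b) to the 1-Lipschitz loss $\|\psi(s)-\mu\|_D$, with $\mu$ in the role of the label. With Lemma 3, this gives, for any estimator with values in $\mathcal W$,
$$\mathbb E\,\mathrm{Reg}(\hat w)\le2\,\mathbb E\,\hat{\mathcal E}(\hat w)+2\Delta_n. \tag{1}$$

**Theorem 5.** *(a) There is an estimator with $\mathbb E\,\mathrm{Reg}(\hat w)\le10(W^2\Lambda/n)^{1/4}+2\Delta_n$ on all of $\mathcal P(\psi,W)$.*

*(b) If $m\ge2k$ and $n\le W^2/(128a^4)$, every learner has expected regret at least $a/4$ on some distribution in $\mathcal P(\psi_a,W)$.*

The estimator searches a net of exponential size. The next two sections show what it costs to avoid such a search.

## 5 Bounds for Convex Surrogates

### 5.1 An upper bound

We use the matching loss of the link (Auer et al., 1995; see also Kakade et al., 2011), averaged over the list:
$$\phi_\psi(s,y)=\frac1m\sum_{j=1}^m\int_0^{s_j}(\psi(u)-y_j)\,du .$$
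It is convex and has $G_{\phi_\psi}\le1$.

**Theorem 6.** *Let $\phi=\phi_\psi$. On $\mathcal P(\psi,W)$, every $w$ satisfies*
$$\mathrm{Reg}(w)^2\le8m\|D\|_2^2\,\big(L_\phi(w)-L_\phi(w^\star)\big). \tag{2}$$
*Consequently, both a suitably regularized $\phi$-minimizer and averaged online gradient descent achieve*
$$\mathbb E\,\mathrm{Reg}(\hat w)\le C\sqrt{m/k}\,(W^2/n)^{1/4}.$$

*Proof.* Suppose that $s\ge s^\star$ and put $\delta=\psi(s)-\psi(s^\star)$, so that $\delta\le s-s^\star$. On $[s^\star,s]$ we have $\psi(u)-\psi(s^\star)\ge(\delta-s+u)_+$. Hence $\int_{s^\star}^s(\psi(u)-\psi(s^\star))\,du\ge\delta^2/2$. The case $s<s^\star$ is symmetric. Since $\mathbb E[y\mid X]=\psi(Xw^\star)$,
$$L_\phi(w)-L_\phi(w^\star)\ge\frac{\mathbb E\|\psi(Xw)-\mu\|_2^2}{2m}\ge\frac{\mathcal E(w)^2}{2m\|D\|_2^2}.$$
Lemma 3 now gives (2).

By Theorems 5 and 6 of Tewari and Chaudhuri (2015), both algorithms satisfy $\mathbb EL_\phi(\hat w)-\min_{\mathcal W}L_\phi\le19\,G_\phi W/\sqrt n$ for any convex $\phi$. The sign of the loss plays no role in those results. Jensen's inequality finishes the proof. $\square$

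For untruncated DCG, where $k=m$, the list length disappears. For $k\ll m$ the two-step argument may look wasteful, but no choice of surrogate or of analysis improves it.

### 5.2 A lower bound for all convex surrogates

With one feature, the ranking depends only on the sign of $w$. By convexity, that sign is decided by the slope of the empirical loss at $w=0$. All documents are tied there, so the loss cannot single out those with the largest feature. Their share of the slope is about $k/m$, while the other documents contribute noise of constant order.

**Theorem 7.** *Let $m\ge8k$ and $1\le d\le W^2/(4a^2)$. There is a $d$-dimensional distribution in $\mathcal P(\psi_a,W)$ such that, for every convex surrogate $\phi$ and every estimator satisfying (P),*
$$n\le c\,\frac{d}{a^2}\Big(\frac mk\Big)^2\quad\Longrightarrow\quad\mathbb E\,\mathrm{Reg}(\hat w)\ge ca .$$

Taking $d=\lfloor W^2/(4a^2)\rfloor$ and $a$ proportional to $\epsilon$ gives the lower bound $\Omega((m/k)^2W^2/\epsilon^4)$, which matches Theorem 6.

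*Proof.* **The distribution.** Put $q=4k/m\le1/2$ and $w^\star=2a\mathbf 1$. For each query, draw the following independently:

- a *topic* $b$, uniform on $\{1,\dots,d\}$;
- a hidden uniform sign $\tau$;
- numbers $x_1,\dots,x_m$, which take each of the values $\pm1$ with probability $q$ and each of $\pm\frac12$ with probability $\frac12-q$.

Let $X_j=x_je_b$. Given these variables, draw independent binary labels with
$$\Pr(y_j=1)=\tfrac12+a\,\mathbb 1[x_j=1]+\nu\tau x_j/4 . \tag{3}$$
Here $\nu=1$, and the case $\nu=0$ will be used in Section 7. One can think of $\tau$ as the taste of the person who labels the list. Averaging over $\tau$ gives $\mu=\psi_a(Xw^\star)$, and the good documents are those with $x_j=1$.

A list contains at least $k$ good documents with probability at least $1-4k/(3k+1)^2\ge3/4$, by Chebyshev's inequality. If $w_b=0$, the expected discount placed on good documents in topic $b$ is $q\le1/2$. If $w_b<0$, they are ranked last and receive no more. Hence
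$$w_b\le0\quad\Longrightarrow\quad\text{the regret on topic $b$ is at least }a/4. \tag{4}$$

**Reduction to a linear statistic.** For each $y\in\{0,1\}^m$ fix a subgradient $g(y)$ of $\phi(\cdot,y)$ at $0$. Fix a topic $b$, let $I$ index its training queries, and put
$$T=\sum_{i\in I}\langle g(y^{(i)}),x^{(i)}\rangle .$$
The part of $n\hat L_\phi(w)$ that depends on $w_b$ is
$$\sum_{i\in I}\phi(w_bx^{(i)},y^{(i)})\ge\sum_{i\in I}\phi(0,y^{(i)})+w_bT .$$
By (P), $T\ge0$ forces $\hat w_b\le0$. In view of (4), it suffices to show $\Pr(T\ge0)\ge c$.

**One query, given its labels.** Write $z_j=2y_j-1$ and $\kappa=\mathbb Ex_j^2\ge1/4$. By (3),
$$\Pr(z_j\mid x_j,\tau)=\tfrac12\big(1+z_j(2a\,\mathbb 1[x_j=1]+\nu\tau x_j/2)\big),\qquad\Pr(z_j\mid\tau)=\tfrac12(1+2aqz_j).$$
The second expression does not involve $\tau$, so $\tau$ is independent of $y$. Given $(y,\tau)$, the $x_j$ are independent, with
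$$\mathbb E[x_j\mid y,\tau]=\frac{z_j(2aq+\nu\tau\kappa/2)}{1+2aqz_j}.$$
Each value of $x_j$ has posterior probability at least $\frac{1/4}{9/8}=\frac29$ times its prior probability. Its posterior variance therefore lies in $[1/18,1]$.

Condition on $y$, and put $g=g(y)$, $U=\langle g,x\rangle$ and $\Gamma=\sum_jg_jz_j/(1+2aqz_j)$. Then
$$\mathbb E[U\mid y]=2aq\Gamma,\qquad U-\mathbb E[U\mid y]=\nu\tau\kappa\Gamma/2+R, \tag{5}$$
where $R=\sum_jg_j(x_j-\mathbb E[x_j\mid y,\tau])$. Given $\tau$, the terms of $R$ are independent and centered, and the $j$th is bounded by $2|g_j|$. Thus $\mathbb ER^2\ge\|g\|_2^2/18$ and $\mathbb ER^4\le4\|g\|_2^4$. The conditional standard deviation $S_U$ of $U$ satisfies
$$S_U^2\ge\nu^2\kappa^2\Gamma^2/4+\|g\|_2^2/18 . \tag{6}$$
It follows that the conditional $L^4$ norm of $U-\mathbb E[U\mid y]$ is at most $\nu\kappa|\Gamma|/2+\sqrt2\|g\|_2\le7S_U$. Since $\nu=1$, (6) also gives $|\Gamma|\le8S_U$.

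**Summing over queries.** Condition on all topics and labels in the sample. Let $Z=T-\mathbb ET$ and $S^2=\mathbb EZ^2$. If $S=0$, then (6) shows that all the relevant subgradients vanish, and $T=0$.

Otherwise, independence of the queries gives $\mathbb EZ^4\le7^4S^4$. By Hölder's inequality $\mathbb E|Z|\ge S/49$, and so $\mathbb EZ_+\ge S/98$. By the Cauchy–Schwarz inequality,
$$S/200\le\mathbb E(Z-S/200)_+\le S\,\Pr(Z>S/200)^{1/2}.$$
Also, (5) and $|\Gamma|\le8S_U$ give $|\mathbb ET|\le16aq\sqrt{|I|}\,S$.

By Markov's inequality, $|I|\le2n/d$ with probability at least $1/2$. On that event, the hypothesis on $n$ gives $|\mathbb ET|\le S/200$ if $c$ is small enough. Therefore, unconditionally, $\Pr(T\ge0)\ge\frac12\cdot200^{-2}$. $\square$

The same example locates the list length in the two-step analysis. What is removed from the Lipschitz constant must appear in the calibration constant.

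**Corollary 8.** *Let $m\ge8k$. Suppose that a convex surrogate satisfies $\mathrm{Reg}(w)^2\le K\,(L_\phi(w)-\min_{\mathcal W}L_\phi)$ for all $w\in\mathcal W$ and all distributions in $\mathcal P(\psi_a,W)$. Then $KG_\phi\ge m/(544k)$. By (2), this is tight up to a constant.*

*Proof.* Use the distribution above with $d=\lfloor W^2/(4a^2)\rfloor\ge W^2/(8a^2)$. Since $\|g\|_1\le G_\phi$, (5) gives $|\mathbb EU|\le3aqG_\phi$. By convexity, every $w\in\mathcal W$ has
$$L_\phi(0)-L_\phi(w)\le3aqG_\phi\|w\|_1/d\le3aqG_\phi W/\sqrt d\le34a^2G_\phi k/m .$$
On the other hand, $\mathrm{Reg}(0)\ge a/4$ by (4). $\square$

## 6 Bounds for Polynomial-Time Learners

The distribution in Theorem 7 is easy for a learner that simply tries both signs of each coordinate. To rule out all efficient methods, we need a different construction and a hardness assumption.

For $\theta,u\in\mathbb F_2^N$ write $\chi_\theta(u)=(-1)^{\langle\theta,u\rangle}$. A sample for *learning parity with noise* (LPN) is a pair $(u,\zeta)$, where $u$ is uniform and $\zeta$ is $\chi_\theta(u)$ with its sign flipped with probability $1/4$.

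> **Assumption (subexponential LPN).** No randomized algorithm running in time $2^{O(\sqrt N)}$ can, for all large $N$, distinguish with advantage $1/2$ between a stream of LPN samples with a uniformly random secret $\theta$ and a stream of uniformly random pairs.

This level of hardness is used in cryptography (Yu and Zhang, 2016). For comparison, the algorithm of Blum et al. (2003) takes time $2^{O(N/\log N)}$.

### 6.1 Encoding one noisy parity in a whole list

Our lists contain a document for every point of a hypercube, and exactly one point is good. The indicator of that point is an average of signed parities, so we can label the *entire list* by one randomly chosen noisy parity. Long parities are hidden by LPN. Short parities are easy to exploit, and under the uniform choice one would appear within about $m/k$ queries. We therefore make them frequent but proportionally weaker. This preserves every mean label and pushes their detection out to nearly $(m/k)^2$ queries.

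Some ingredients have precedents. Kalai et al. (2008) used correlation with long parities to connect halfspaces to LPN. One-hot encodings of blocks and Vandermonde matrices appear in reductions to sparse noisy equations (Jain et al., 2024; Bangachev et al., 2024).

**Lemma 9.** *Fix $\eta\in(0,1)$. For all large $r$ there is a power of two $\rho=2^{\Theta(r)}$ with the following property. For all $k$, all integers $1/a\ge8$ and all $\theta\in\mathbb F_2^{r^2}$, there are distributions $P_\theta,P'_\theta$ on lists of length $m=\rho k$, with the same law of $X$, such that:*

*(a) $P_\theta$ has link $\psi_a$, dimension at most $\rho^{\eta/2}$, and a weight vector of squared norm at most $a^2\rho^{\eta/2}$. Every list has exactly $k$ good documents.*

*(b) $\mathrm{KL}(P_\theta\|P'_\theta)\le16a^2\rho^{-2+\eta/4}$, and the mean of each label given $X$ differs between $P_\theta$ and $P'_\theta$ by at most $a\rho^{-1/2}$.*

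*(c) Given $\theta$, one can sample $P_\theta$ in time $\mathrm{poly}(m/a)$. Without $\theta$, one can in the same time turn an LPN sample into a draw from $P'_\theta$. On a uniform pair, this procedure outputs an example with $\mu=\frac12\mathbf 1$.*

*Proof.* Fix a rational $\delta\in(0,1/2)$ whose binary entropy satisfies $H(\delta)\le\eta/8$. In particular $\delta\le\eta/8$. Put $t=\lceil r/\delta\rceil$ and $\rho=2^t$. Call a set $A\subseteq[t]$ *short* if $|A|<r$, and *long* otherwise. The number $J$ of short sets is at most $2^{H(\delta)t}\le\rho^{\eta/8}$.

Identify $\mathbb F_2^{r^2}$ with $\mathbb F^r$, where $\mathbb F$ is the field with $2^r\ge t$ elements. Choose distinct $\gamma_1,\dots,\gamma_t\in\mathbb F$ and let $V_l=\mathbb F\cdot(1,\gamma_l,\dots,\gamma_l^{r-1})$. For $v\in V_1\times\dots\times V_t$ write $v_A=\sum_{l\in A}v_l$. Vandermonde matrices are invertible, so for long $A$ the $\mathbb F_2$-linear map $v\mapsto v_A$ is onto $\mathbb F_2^{r^2}$.

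**Features.** The coordinates are the pairs $(l,u)$ with $u\in V_l$, together with one coordinate $0$. Draw $v$ uniformly. For each $z\in\{\pm1\}^t$, the list contains $k$ copies of the document
$$x(v,z)=\frac1t\Big(\sum_{l=1}^tz_l\,e_{(l,v_l)}-e_0\Big),$$
whose norm is at most 1. Let $w_\theta$ have entry $\frac{at}2\chi_\theta(u)$ at $(l,u)$ and entry $\frac{at}2(t-4)$ at $0$. Then
$$\langle x(v,z),w_\theta\rangle=a\big(2-\#\{l:z_l\ne\chi_\theta(v_l)\}\big).$$
Exactly one $z$ has score $2a$, and all others have score at most $a$. The dimension and $\|w_\theta\|_2^2/a^2$ are both at most $t^32^r\le t^3\rho^\delta$, which is at most $\rho^{\eta/2}$ for large $r$.

**Labels.** Define
$$p_A=\frac1{2\rho}+\frac{\mathbb 1[A\text{ is short}]}{2J},\qquad\beta_A=\frac{2a}{\rho\,p_A}.$$
The $p_A$ sum to 1. We have $\beta_A=4a$ for long $A$ and $\beta_A\le4aJ/\rho$ for short $A$.

Under $P_\theta$, draw $A\sim p$ independently of $v$, and then one sign $\zeta$ with mean $\beta_A\chi_\theta(v_A)$. Give every copy of document $z$ the label $(1+\zeta\prod_{l\in A}z_l)/2$. Then
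$$\mathbb E\Big[\zeta\prod_{l\in A}z_l\,\Big|\,v\Big]=\frac{2a}\rho\sum_{A\subseteq[t]}\prod_{l\in A}z_l\chi_\theta(v_l)=2a\prod_{l=1}^t\frac{1+z_l\chi_\theta(v_l)}2 . \tag{7}$$
The last product is the indicator that $z$ is good. This proves (a).

Define $P'_\theta$ in the same way, but with $\beta_A=0$ for short $A$. A sign with mean $\beta$ has divergence at most $\beta^2$ from a fair sign. Since the example is a function of $(v,A,\zeta)$, we get $\mathrm{KL}(P_\theta\|P'_\theta)\le(4aJ/\rho)^2$. Only $J$ terms of the sum in (7) are removed, so each mean label moves by at most $aJ/\rho$. This proves (b).

**Simulation.** The description above is an efficient sampler for $P_\theta$ when $\theta$ is known. Given only a pair $(u,\zeta_0)$, draw $A\sim p$. If $A$ is short, draw $v$ and $\zeta$ uniformly. If $A$ is long, draw $v$ uniformly from the solutions of the linear system $v_A=u$. In that case let $\zeta=\zeta_0$ with probability $8a$, and let $\zeta$ be a fair sign otherwise.

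All fibers of a surjective linear map have the same size, so $v$ is uniform and independent of $A$. For an LPN sample and long $A$, the sign $\zeta$ has conditional mean $8a\cdot\frac12\chi_\theta(v_A)=\beta_A\chi_\theta(v_A)$, as required. For a uniform pair, $\zeta$ is fair and independent of $(v,A)$. This proves (c). $\square$

### 6.2 The lower bound

A *polynomial-time learner* runs in time $\mathrm{poly}(n,m,d,W,1/a)$ and outputs any ranking rule, possibly randomized, that can be evaluated in such time.

**Theorem 10.** *Assume subexponential LPN and fix $\eta\in(0,1)$. Let $\rho$ range over the powers of two. Let $k$, $W$, $n$ and $1/a\ge8$ be positive integer functions of $\rho$ that are bounded by, and computable in time, $\mathrm{poly}(\rho)$. Suppose that*
$$m=\rho k,\qquad W/a\ge\rho^{\eta/4},\qquad n\le\frac{W^2}{a^4}\,\rho^{2-\eta}.$$
*Then no polynomial-time learner has, for all large $\rho$, expected regret at most $a/20$ on every distribution in $\mathcal P(\psi_a,W)$ of dimension $d\le W^2/a^2$.*

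*Proof.* Suppose that such a learner exists. By decreasing $\eta$ we may take it rational. We may also assume that the LPN dimension is a square $r^2$: append uniform coordinates to each $u$, and multiply $\zeta$ by a parity of them chosen once at random. Take $\rho$ from Lemma 9 and put $B=\lfloor W^2/(a^2\rho^{\eta/2})\rfloor\ge1$.

For secrets $\Theta=(\theta_1,\dots,\theta_B)$, let $P_\Theta$ draw a uniform topic $b\in[B]$ and then an example from $P_{\theta_b}$, with its features placed in the $b$th of $B$ disjoint blocks of coordinates. By Lemma 9(a), $P_\Theta$ belongs to $\mathcal P(\psi_a,W)$ and has dimension at most $W^2/a^2$. Regret under $P_\Theta$ is the average of the nonnegative regrets $\mathrm{Reg}_b$ on the topics.

The distinguisher works as follows.

1. It picks a uniform topic $b^*$ and uniform secrets for the other topics.
2. It generates $n$ queries with uniform topics. For $b\ne b^*$ it samples $P_{\theta_b}$. For $b^*$ it applies Lemma 9(c) to a fresh input pair.
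3. It runs the learner to obtain $h$.
4. It generates $\rho/a^2$ further queries of topic $b^*$, and accepts if the average DCG of $h$ on them exceeds $1/2+a/4$.

If the input is uniform, then given $h$ each test query has expected DCG exactly $1/2$. By Hoeffding's inequality, the acceptance probability is $o(1)$.

If the input is LPN, call its secret $\theta_{b^*}$. Then $\Theta$ is uniform and independent of $b^*$. Given $(\Theta,b^*)$, compare the training set with an ideal one drawn from $P_\Theta$. By Lemma 9(b) and $B\ge W^2/(2a^2\rho^{\eta/2})$, the divergence of the ideal law from the actual law is at most
$$\frac nB\cdot16a^2\rho^{-2+\eta/4}\le32\rho^{-\eta/4}.$$
By Pinsker's inequality, the two laws are $o(1)$ apart in total variation.

In the ideal experiment, $b^*$ is independent of $(\Theta,h)$, so $\mathbb E\,\mathrm{Reg}_{b^*}(h)\le a/20$. By Markov's inequality, in the actual experiment $\mathrm{Reg}_{b^*}(h)\le a/2$ with probability at least $0.9-o(1)$.

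The optimal expected DCG under $P_{\theta_{b^*}}$ is $1/2+a$. By Lemma 9(b), such an $h$ therefore has expected DCG at least $1/2+a/2-a\rho^{-1/2}$ on the test queries. The distinguisher accepts with probability at least $0.9-o(1)$.

Its running time is $\mathrm{poly}(\rho)=2^{O(r)}=2^{O(\sqrt N)}$, which contradicts the assumption. $\square$

No polynomial allowance in the other parameters compensates for the list length.

**Corollary 11.** *Assume subexponential LPN. For every $\delta>0$, no polynomial-time learner attains expected DCG@1 regret $1/160$ on $\mathcal P(\psi_{1/8},W)$ from $\mathrm{poly}(W,d)\cdot m^{2-\delta}$ queries.*

*Proof.* Apply Theorem 10 with $k=1$, $a=1/8$ and $W=\lceil m^{\eta/4}\rceil$. Since $d\le64W^2$, we have $\mathrm{poly}(W,d)\,m^{2-\delta}\le m^{2-\eta}$ for small rational $\eta$ and large $m$. $\square$

## 7 Extension to Independent Labels

Both quadratic lower bounds use noise that is shared across a list. Without such noise, the cost of convexity is smaller but still polynomial.

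**Theorem 12.** *Restrict $\mathcal P(\psi,W)$ to distributions under which $y_1,\dots,y_m$ are independent given $X$. For $m\ge8k$ and $\epsilon\le c$, the number of queries needed for expected regret $\epsilon$ is*
$$\tilde\Theta\Big(\frac{W^2}{k\epsilon^4}+\frac{W^2}{\epsilon^2}\Big)\ \text{ for unrestricted learners,}\qquad\tilde\Theta\Big(\frac mk\cdot\frac{W^2}{k\epsilon^4}+\frac{W^2}{\epsilon^2}\Big)\ \text{ for the best convex surrogate.}$$

Thus, for fixed $W$ and $\epsilon$ and up to logarithms, convex surrogates are free of the list length exactly when $k\gtrsim\sqrt m$ under independence. Without independence they require $k\gtrsim m$.

## 8 Conclusion

The $\ell_\infty$ analysis of Tewari and Chaudhuri (2015) does lead to essentially length-free guarantees for ranking measures, provided that one can solve a non-convex problem. Convex surrogates pay a factor $(m/k)^2$. Under subexponential LPN, every efficient method pays nearly as much, so online gradient descent on a pointwise loss is essentially optimal among them.

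Our lower bounds are worst case. They use links with a flat part, which model a floor of label noise among irrelevant documents. It would be interesting to determine the cost of long lists for a fixed strictly increasing link, such as the logistic function, and for measures such as ERR that are not linear in the gains.

## Appendix

### A Proof of Proposition 1

Use the distribution of Theorem 7 with $d=k=1$ and $a=1/8$. The third claim is that theorem. The vector $w=1$ has zero regret, and $w=-1$ has regret at least $1/32$ by (4). The second claim then follows from Hoeffding's inequality.

For the first claim, both losses are differentiable at $s=0$. Their gradients there are $\frac1m\mathbf 1-P(y)$ and $\sum_{y_j>y_l}(e_l-e_j)$. In both cases $g_jz_j\le0$ for every $j$, strictly so unless $y$ is constant. By (5), $L_\phi'(0)=2aq\,\mathbb E\Gamma<0$. Every minimizer is therefore positive and ranks optimally. $\square$

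### B Proof of Proposition 2

Let $s=Xw^\star$ and $p=P(s/\sigma)$. Since $\psi$ is nondecreasing and 1-Lipschitz,
$$\max_j\mu_j-\langle p,\mu\rangle\le\max_js_j-\langle p,s\rangle\le\sigma\ln m .$$
The last step uses $\langle p,s\rangle-\sigma\sum_jp_j\ln p_j=\sigma\ln\sum_je^{s_j/\sigma}\ge\max_js_j$.

The loss $1-\langle P(s/\sigma),y\rangle$ lies in $[0,1]$ and is $(2/\sigma)$-Lipschitz with respect to $\|\cdot\|_\infty$ (Tewari and Chaudhuri, 2015, Proposition 2). For $\sigma\le1$, Lemma 4(b) gives $\mathbb E\,\mathrm{Reg}(h)\le\sigma\ln m+2\Delta_n/\sigma$. Take $\sigma=\sqrt{\Delta_n}$ if $\Delta_n\le1$. Otherwise the claim is trivial. $\square$

### C Proof of Lemma 4

We recall the perceptron argument, since we need the net to lie in $\mathcal W$. Given $w\in\mathcal W$, start at $v=0$. While some training document $x$ has $|\langle x,w-v\rangle|>\alpha$, replace $v$ by the projection onto $\mathcal W$ of $v+\alpha\,\mathrm{sign}(\langle x,w-v\rangle)x$.

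Each step lowers $\|w-v\|_2^2$ by more than $\alpha^2$ and is one of $2mn$ possible moves. So there are at most $(2mn+1)^{W^2/\alpha^2}$ possible endpoints, which proves (a).

For (b), part (a) bounds the empirical metric entropy of the loss class at scale $u$ by $G^2W^2\Lambda/u^2$. Symmetrization and Dudley's integral, truncated at $n^{-1/2}$, give the bound
$$\frac C{\sqrt n}+CGW\sqrt{\frac\Lambda n}\int_{n^{-1/2}}^1\frac{du}u\le G\Delta_n.\qquad\square$$

### D Proof of Theorem 5

**(a)** We use a minimum distance estimator in the manner of Yatracos (1985). Condition on the training features. Take $\mathcal V$ from Lemma 4(a), and let $v_0\in\mathcal V$ approximate $w^\star$. Write $f^i_u=\psi(X^{(i)}u)$ and $\xi^i=y^{(i)}-\mu(X^{(i)})$.

For $u,v\in\mathcal V$, choose vectors $g^i_{uv}=-g^i_{vu}$ with $\|g^i_{uv}\|_1\le1$ and $\langle g^i_{uv},f^i_u-f^i_v\rangle=\|f^i_u-f^i_v\|_D$. A signed rearrangement of $D$ will do when $u\neq v$. Let $\hat w\in\mathcal V$ minimize $Q$, where
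$$Q(u)=\max_{v\in\mathcal V}\frac1n\sum_i\langle g^i_{uv},f^i_u-y^{(i)}\rangle,\qquad Z=\max_{u,v\in\mathcal V}\frac1n\sum_i\langle g^i_{uv},\xi^i\rangle .$$
For fixed $u,v$, the summands in $Z$ are independent, centered, and confined to intervals of length 1. The sub-Gaussian maximal inequality gives $\mathbb EZ\le\sqrt{\ln|\mathcal V|/n}\le(W/\alpha)\sqrt{\Lambda/n}$.

We have $Q(v_0)\le\alpha+Z$. Taking $v=v_0$ in $Q(\hat w)$ gives $Q(\hat w)\ge\frac1n\sum_i\|f^i_{\hat w}-f^i_{v_0}\|_D-\alpha-Z$. Hence $\hat{\mathcal E}(\hat w)\le3\alpha+2Z$. Choose $\alpha=(W^2\Lambda/n)^{1/4}$ and apply (1).

**(b)** We use Assouad's method. Let $d=\lfloor W^2/(4a^2)\rfloor\ge W^2/(8a^2)$ and $w^\star=2a\omega$, with $\omega$ uniform in $\{\pm1\}^d$. A query has a uniform topic $b$. Its list has $k$ documents equal to $e_b$, another $k$ equal to $-e_b$, and the rest equal to $0$. Each of these three groups shares one binary label with the required mean, and the three labels are independent.

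Flipping $\omega_b$ changes the law of the sample by a divergence of
$$\frac nd\,a\ln\frac{1+2a}{1-2a}\le\frac{8a^2n}d\le\frac12 .$$
The total variation distance is therefore at most $1/2$.

Let $p\in[0,1]$ be the expected discount that the learned rule places on the documents $e_b$ in a list of topic $b$. Its regret on that topic is $a(1-p)$ if $\omega_b=1$, and at least $ap$ if $\omega_b=-1$. The average of the two expected regrets is at least $\frac a2(1-\frac12)=a/4$. Averaging over $b$ and the other coordinates of $\omega$ completes the proof. $\square$

### E Proof of Theorem 12

In the upper bounds, we stack the $mn$ training documents, so that $y$, $\mu$, $\xi=y-\mu$ and $f_u$ are vectors in $\mathbb R^{mn}$.

**Unrestricted learners, upper bound.** Condition on the features, and keep $\mathcal V$ and $v_0$ from Appendix D. Let $g_{uv}$ be obtained from $f_u-f_v$ by applying $s\mapsto\mathrm{sign}(s)(|s|-2\alpha)_+$ entrywise. With the convention $0/0=0$, put
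$$Q(u)=\max_{v\in\mathcal V}\frac{\langle f_u-y,g_{uv}\rangle-\alpha\|g_{uv}\|_1}{\|g_{uv}\|_2},\qquad Z=\max_{u,v\in\mathcal V}\frac{\langle\xi,g_{uv}\rangle}{\|g_{uv}\|_2}.$$
Independence of the labels gives $\mathbb EZ\le\sqrt{\ln|\mathcal V|}$. Since $g_{vu}=-g_{uv}$, we also have $Q(v_0)\le Z$.

Let $\hat w$ minimize $Q$ and put $g=g_{\hat wv_0}$. From $\langle f_{\hat w}-f_{v_0},g\rangle=\|g\|_2^2+2\alpha\|g\|_1$ we get $Q(\hat w)\ge\|g\|_2-Z$. Thus $\|g\|_2\le2Z$. Entrywise $|f_{\hat w}-\mu|\le3\alpha+|g|$, so
$$\hat{\mathcal E}(\hat w)\le3\alpha+2\|D\|_2Z/\sqrt n .$$
With $\alpha=(\|D\|_2^2W^2\Lambda/n)^{1/4}$, inequality (1) bounds the expected regret by $10\alpha+2\Delta_n$.

**Unrestricted learners, lower bound.** Repeat the proof of Theorem 5(b) with independent labels for all documents. The divergence is multiplied by $k$. The total variation distance is also at most $n/d$, which bounds the probability that topic $b$ occurs. So the regret is at least $a/4$ whenever $n\le\max\{d/(16ka^2),\,d/2\}$.

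**Convex surrogates, upper bound.** Let $\hat w$ minimize $\hat L_{\phi_\psi}$ over $\mathcal W$, so that $\langle\nabla\hat L_{\phi_\psi}(\hat w),\hat w-w^\star\rangle\le0$. Since $(\psi(s)-\psi(s'))^2\le(\psi(s)-\psi(s'))(s-s')$, this implies
$$\|f_{\hat w}-\mu\|_2^2\le\Big\langle\sum_{i,j}\xi^i_jX^{(i)}_j,\ \hat w-w^\star\Big\rangle\le2W\Big\|\sum_{i,j}\xi^i_jX^{(i)}_j\Big\|_2 .$$
By independence, the right side has expectation at most $W\sqrt{mn}$. Also $\hat{\mathcal E}(\hat w)\le\|D\|_2\|f_{\hat w}-\mu\|_2/\sqrt n$. Hence (1) gives
$$\mathbb E\,\mathrm{Reg}(\hat w)\le2\|D\|_2(W^2m/n)^{1/4}+2\Delta_n .$$

**Convex surrogates, lower bound.** Run the proof of Theorem 7 with $\nu=0$, which makes the labels conditionally independent. Only the bound on $\Gamma$ changes. By (6), we now have $|\Gamma|\le\frac87\sqrt m\,\|g\|_2\le5\sqrt m\,S_U$, so $|\mathbb ET|\le10aq\sqrt{m|I|}\,S$.

The expected regret is therefore at least $ca$ whenever $n\le c\,dm/(a^2k^2)$. Take $d=\lfloor W^2/(4a^2)\rfloor$ and $a$ proportional to $\epsilon$. The term $W^2/\epsilon^2$ is inherited from the unrestricted lower bound. $\square$
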